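# Sharp Bounds on the Density of Non-Global Local Optima for Weighted Satisfiability Problems, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local search algorithm can stall at a solution that has no strictly better neighbor but is not a global optimum (an L-local). Armstrong and Jacobson showed that several weighted satisfiability problems are complete for the question of whether a polynomially computable neighborhood function can have few L-locals. This paper determines how many L-locals these problems must have. For weighted MAX $k$-SAT with $n$ variables and fixed $k\ge2$, a neighborhood function is constructed that has at most $(1-2^{2-k}+o(1))2^n$ L-locals on every instance. Unless NP = RP, no polynomially computable neighborhood function attains a smaller constant. Under the same assumption, the optimal constant is found for every weighted Boolean MAX CSP in which literals may be negated and repeated, and for MAX SAT with hard and soft clauses of bounded length. It is 1/2 for MAX Clause Weighted 3-SAT and for Zero-One Integer Programming, and 0 for MAX Weighted Boolean 3-SAT. For data-independent neighborhood functions of polynomial size, the constant for weighted MAX $k$-SAT is $1-2^{1-k}$, unconditionally.

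**Subject Classification:** computational complexity, analysis of algorithms

**Key words:** Local optima, Neighborhood functions, Weighted satisfiability, Anticoncentration

## 1. Introduction

A local search algorithm (Aarts and Lenstra, 1997) repeatedly replaces a solution with one of its neighbors. A solution is a *local optimum* if none of its neighbors is strictly better, and it is an *L-local* if, in addition, it is not a global optimum. A neighborhood function is *polynomially computable* if an improving neighbor can be found, or shown not to exist, in polynomial time. The designer of a local search algorithm would like such a function to have as few L-locals as possible.

Armstrong and Jacobson (2006) call a polynomially computable neighborhood function *stable* if it has polynomially many L-locals. They prove that MAX Weighted Boolean SAT (MWBS), MAX Clause Weighted SAT (MCWS), their three-literal versions (MWB3S and MCW3S), and Zero-One Integer Programming (ZOIP) are NPO-complete with respect to neighborhood transformations. A stable neighborhood function for one of these problems would therefore yield one for every problem in NPO. They also suggest that exponentially many L-locals are unavoidable. Their results compare problems with one another, and do not give the number of L-locals for any of them.

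This paper determines that number to leading order. The *L-local density* of a problem is the smallest fraction of the $2^n$ assignments to which a polynomially computable neighborhood function can asymptotically confine the L-locals of every instance. Assuming NP ≠ RP, the densities are as follows. The upper bounds need no assumption.

| Problem | L-local density |
|---|---|
| MWB3S; weighted MAX 2-SAT | $0$ |
| Weighted ternary parity or majority constraints (literals may be negated and repeated) | $1/4$ |
| MCW3S; MWBS; ZOIP | $1/2$ |
| Weighted MAX $k$-SAT, fixed $k\ge2$ | $1-2^{2-k}$ |
| MCWS | $1$ |

Thus, if NP ≠ RP, the best efficient neighborhood function for MCW3S is trapped by asymptotically half of all assignments in the worst case. Problems that are equivalent under neighborhood transformations can have densities 0, 1/2 and 1. The entries in the table come from two general formulas. One covers every weighted Boolean MAX CSP with negated and repeated literals, and depends only on two polynomial degrees. The other covers mixtures of hard and soft clauses of bounded length. Both rest on showing that an instance with too large a plateau can be solved exactly.

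Earlier lower bounds are of two kinds. Papadimitriou and Steiglitz (1977) and Armstrong and Jacobson (2003) rule out polynomially computable neighborhood functions with *no* L-locals, for the traveling salesman problem and MAX SAT among others, unless P = NP. The reductions below reuse their idea of planting a solution that is NP-hard to improve. Rodl and Tovey (1987) and Armstrong and Jacobson (2005) obtain unconditional results for neighborhoods that do not depend on the instance data, and Hastings (2016) bounds the number of local maxima of MAX 2-SAT under flip neighborhoods. None of these papers determines an optimal density over all polynomially computable neighborhood functions. Domination analysis (Alon et al., 2004; Kühn et al., 2016) asks a different question. It counts the solutions that are strictly better than the output of an algorithm, so it assigns no cost to a large plateau just below the optimum.

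The upper bounds draw on two known ideas. Meka et al. (2016) use influence estimates to show that a polynomial with many disjoint monomials of top degree is rarely zero. Kwan and Sauermann (2025), for degree two, and Grebennikov (2026), for every degree, obtain the optimal form of that bound. Akmal and Williams (2021) use the alternative between many disjoint clauses and a few variables whose assignment simplifies a formula. Here the disjoint objects are *pairs* of variables inside monomials of any degree, and this choice produces the exact constant.

All results in this paper are worst-case results. The traps in the lower bounds are plateaus, so those bounds concern L-locals as defined above and not strict L-locals.

The remainder of the paper has four parts. Section 2 defines the problems and the density. Section 3 develops bounds on level sets and two tools for reductions. Section 4 proves the matching upper and lower bounds. Section 5 summarizes the results and lists open questions.

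## 2. Definitions and Background

Truth assignments are points of $\Omega=\{-1,1\}^n$, where 1 denotes true. Probabilities and expectations refer to a uniformly distributed $x\in\Omega$. Every problem is a maximization problem, and an instance lists all $n$ of its variables. If there are constraints, then only the feasible assignments are solutions.

For a neighborhood function $\eta$, let $\Lambda_\eta(n)$ be the largest number of L-locals on an instance with $n$ variables, divided by $2^n$. The *L-local density* of a problem $A$ is
$$\lambda(A)=\inf_\eta\ \limsup_{n\to\infty}\Lambda_\eta(n),$$
where $\eta$ ranges over the polynomially computable neighborhood functions for $A$. The neighborhoods constructed in this paper can be listed in polynomial time. The lower bounds allow neighborhoods of any size, unless a size is stated. A neighborhood function is *data independent* if the neighborhood of $x$ depends only on $n$ and $x$.

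Every function $p:\Omega\to\mathbb R$ is a unique multilinear polynomial $\sum_S\hat p(S)x^S$, where $x^S=\prod_{i\in S}x_i$. The *monomials of $p$* are those with nonzero coefficients. A function is even (odd) exactly when all of its monomials have even (odd) degree. The *face* $F_S(x)$ is the set of points that agree with $x$ outside $S$. Define
$$\partial_Sp=\sum_{R\supseteq S}\hat p(R)\,x^{R\setminus S},$$
and write $\partial_i$ for $\partial_{\{i\}}$. The value $\partial_Sp(x)$ is the coefficient of $x^S$ in the restriction of $p$ to $F_S(x)$. Hence, if $S\neq\emptyset$ and $\partial_Sp(x)\ne0$, then $p$ is not constant on that face.

The following problems are considered. Clause and constraint weights are nonnegative integers.

**MCW$k$S:** Given weighted clauses, each on exactly $k$ distinct variables, maximize the weight of the satisfied clauses. MCWS allows clauses of any length.

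**MAX CSP($\Gamma$):** Here $\Gamma$ is a fixed finite set of functions $\varphi:\{-1,1\}^r\to\mathbb Q$, where $r$ may depend on $\varphi$. Maximize a given weighted sum of terms $\varphi(\ell_1,\dots,\ell_r)$ with $\varphi\in\Gamma$. Each $\ell_i$ is a variable or a negated variable, and variables may be repeated.

**Partial $(k,h)$-SAT:** Given weighted *soft* clauses of length at most $k$ and *hard* clauses of length at most $h$, satisfy all hard clauses and maximize the weight of the satisfied soft clauses.

**MWBS and ZOIP:** Maximize the total weight of the true variables subject to a Boolean formula (MWBS) or to linear inequalities (ZOIP). In MWB3S, the formula is in 3-CNF.

For MAX CSP($\Gamma$), let $k$ be the largest degree of a monomial of a member of $\Gamma$. Let $e$ be the largest even such degree, with $e=0$ if there is none. Negating and identifying variables does not raise the degree of a monomial or change its parity. Every objective function therefore has degree at most $k$, and its even part has degree at most $e$. If $k\le1$, then the problem is trivially solvable and $\lambda=0$. For $k\ge2$, define
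$$\beta(k,e)=1-2^{1-k}-2^{-1-\min\{e,\,k-2\}}.$$
This equals $1-2^{2-k}$ unless $k$ is odd and $e\le k-3$.

A *$j$-packing* of a polynomial is a family of disjoint sets of $j$ variables, each contained in one of its monomials. A $j$-packing of a CNF formula is defined in the same way, with clauses in place of monomials. Tautological clauses and repeated literals are first removed from the formula. Given $m$, the greedy algorithm finds either a $j$-packing with $m$ sets, called *full*, or a maximal one with fewer sets. In the second case, every monomial or clause has fewer than $j$ variables outside the union of the packing.

One result uses the randomized Exponential Time Hypothesis (ETH). By the sparsification lemma (Impagliazzo et al., 2001), it may be stated as follows: for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{\varepsilon\nu})$, where $\nu$ is the number of variables plus the number of clauses.

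## 3. Fundamental Results Regarding Level Sets

This section bounds the size of the set on which a polynomial takes a given value. It then gives two tools for the lower bounds. Proposition 1 is standard.

**PROPOSITION 1.** *Let $p$ be a nonzero polynomial of degree at most $d$. Then $\Pr[p\ne0]\ge2^{-d}$. If $p$ is not constant and $x^S$ is one of its monomials of largest degree, then $p$ is not constant on any face $F_S(x)$.*

*Proof.* For such an $S$, the function $\partial_Sp$ is a nonzero constant. Hence, every face $F_S(x)$ contains two points with different values, at least one of them nonzero. These faces partition $\Omega$ and have at most $2^d$ points each. The constant case is immediate. □

Proposition 2 is a form of the elementary sensitivity bound of Diakonikolas et al. (2014) and Harsha et al. (2014). Their recursion is reproduced here with the convention $\operatorname{sgn}0=0$.

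**PROPOSITION 2.** *If $p$ has degree at most $d$ in $N$ variables, then*
$$a(p):=\sum_{i=1}^N\mathbb E\,|\partial_i\operatorname{sgn}p|\le2N^{1-2^{-d}}.$$

*Proof.* The proof is by induction on $d$, the case $d=0$ being trivial. Let $s=\operatorname{sgn}p$ and $\sigma_i=\operatorname{sgn}\partial_ip$. The function $\sigma_i$ does not depend on $x_i$. Since sgn is nondecreasing, $|\partial_is|=\sigma_i\,\partial_is$, and so $\mathbb E|\partial_is|=\mathbb E[s\,x_i\sigma_i]$. By the Cauchy–Schwarz inequality, $a(p)^2\le\mathbb E\big(\sum_ix_i\sigma_i\big)^2$. For $i\ne j$, averaging over $x_i$ and $x_j$ gives
$$\mathbb E[x_ix_j\sigma_i\sigma_j]=\mathbb E[(\partial_j\sigma_i)(\partial_i\sigma_j)]\le\mathbb E|\partial_j\sigma_i|.$$
Therefore,
$$a(p)^2\le N+\sum_ia(\partial_ip)\le N+2N^{2-2^{1-d}}\le4N^{2-2^{1-d}}.\qquad\square$$

Define $\delta_d(m)=48\,m^{-2^{-d}}$. Proposition 3 states that, among many disjoint small sets of variables, there is one whose variables can rarely move a polynomial away from zero.

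**PROPOSITION 3.** *Let $S_1,\dots,S_m$ be disjoint sets of one, two or three variables, all contained in a set $T$. Suppose that the restriction of $p:\Omega\to\mathbb R$ to every face $F_T(x)$ has degree at most $d$. Then, for some $i$,*
$$\Pr[\,p(x)=0\text{ and }p\text{ is not constant on }F_{S_i}(x)\,]\le\delta_d(m).$$

*Proof.* Let $U=\bigcup_iS_i$ and $s=\operatorname{sgn}p$. Applying Proposition 2 on each face $F_U(x)$ and averaging gives
$$\sum_{j\in U}\mathbb E|\partial_js|\le2(3m)^{1-2^{-d}}\le6m^{1-2^{-d}}.$$
If the event for $S_i$ occurs, then $s$ takes different values at the two ends of some edge of $F_{S_i}(x)$. This face has at most four edges in each direction $j\in S_i$. A uniformly chosen edge of $\Omega$ in direction $j$ has this property with probability at most $2\,\mathbb E|\partial_js|$. The event therefore has probability at most $8\sum_{j\in S_i}\mathbb E|\partial_js|$. The average of these bounds over $i$ is at most $\delta_d(m)$. □

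Grebennikov (2026, Theorem 1.7) proves that the indicator of $p\ne0$ has total influence $O(d\sqrt N)$. Using it in place of Proposition 2 improves $\delta_d(m)$ to $O(d/\sqrt m)$. This improvement is not needed below.

Proposition 4 converts packings into bounds on level sets and feasible regions.

**PROPOSITION 4.** *Let $j\in\{1,2,3\}$.*

*(a) Let $f$ have degree at most $k$ and a $j$-packing of $m$ sets, all contained in $T$. Let $\mu:\Omega\to\mathbb R$ be constant on every face $F_T(x)$, and let $Z=\{x:f(x)=\mu(x)\}$. Then some set $S$ of the packing satisfies*
$$\Pr[x\in Z\text{ and }\partial_Sf(x)\ne0]\le\delta_k(m).\tag{1}$$
*Moreover, $\Pr[Z]\le1-2^{j-k}+\delta_k(m)$.*

*(b) A CNF formula with clauses of length at most $h$ and a $j$-packing of $m$ sets is satisfied with probability at most $1-2^{j-h}+\delta_h(m)$.*

*Proof.* For (a), Proposition 3 applied to $f-\mu$ gives (1). Since $S$ lies in a monomial of $f$, the polynomial $\partial_Sf$ is nonzero, and its degree is at most $k-j$. By Proposition 1, it vanishes with probability at most $1-2^{j-k}$.

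For (b), apply Proposition 3 to the number $p$ of violated clauses, which has degree at most $h$. Let $S$ be the resulting set, and let $C$ be a clause that contains it. With probability at least $2^{j-h}$, all literals of $C$ outside $S$ are false. In that event, $F_S(x)$ contains a point that violates $C$. If $x$ also satisfies the formula, then $p(x)=0$ and $p$ is not constant on $F_S(x)$. This has probability at most $\delta_h(m)$. □

Proposition 5 identifies polynomials that can serve as objective functions without auxiliary variables. Jansen and Włodarczyk (2020) use similar representations to study the compression of MAX CSP instances.

**PROPOSITION 5.** *Let $\Gamma$ have degrees $k\ge1$ and $e$. Let $p$ be a rational polynomial in which every monomial has either even degree at most $e$, or degree at most $k$ and of the same parity as $k$. An instance of MAX CSP($\Gamma$) on the same variables, with objective function $ap+b$ for some constants $a>0$ and $b$, can be constructed in polynomial time. For MCW$k$S with $n\ge k$, the same holds for every rational $p$ of degree at most $k$.*

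*Proof.* Let $x^S$ be a nonconstant monomial of $p$. There exist $\varphi\in\Gamma$, of some arity $r$, and a set $J$ such that $\hat\varphi(J)\ne0$ and $|J|-|S|$ is even and nonnegative. For either sign $\tau$,
$$\sum_{s\in\{-1,1\}^r}(1+\tau s^J)\,\varphi(s_1z_1,\dots,s_rz_r)=2^r\hat\varphi(\emptyset)+\tau2^r\hat\varphi(J)z^J .$$
The weights on the left are nonnegative. Substitute the variables of $S$ for $|S|$ of the variables in $J$, and substitute $x_1$ for all other $z_i$. Then $z^J=x^S$. Choose $\tau$ to obtain the sign of $\hat p(S)$, scale, sum over $S$, and clear denominators.

A clause of length $k$ has monomials of every degree up to $k$, so this construction represents every $p$ of degree at most $k$ by clauses. Tautologies are dropped. A clause $C$ on fewer than $k$ variables is replaced by $C\vee z$ and $C\vee\bar z$, where $z$ is an existing variable outside $C$, until all clauses have length $k$. These steps change the objective function by a constant. □

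Proposition 6 shows that almost all points of a hard plateau are L-locals.

**PROPOSITION 6.** *Let $L$ be NP-complete and let $\beta$ be a constant. Suppose that a polynomial time algorithm maps each string $u$ to an instance of $A$, on $n$ variables, and a number $v$ such that*

*(i) at least $\beta2^n$ solutions have value $v$, and*

*(ii) a solution of value greater than $v$ exists if and only if $u\in L$.*

*Unless NP = RP, there is no polynomially computable $\eta$ and constant $c$ such that $\Lambda_\eta(n)\le\beta-n^{-c}$ for all large $n$. In particular, $\lambda(A)\ge\beta$.*

*Proof.* Suppose that $\eta$ and $c$ exist. Instances with bounded $n$ are solved by enumeration. Otherwise, draw $x\in\Omega$ at random. If $x$ is a solution of value $v$, search its neighborhood, and accept if an improvement is found. By (ii), no $u\notin L$ is accepted. If $u\in L$, then no solution of value $v$ is optimal, so at least $n^{-c}2^n$ of them are not local optima. Repeating the experiment $O(n^c)$ times places $L$ in RP. □

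## 4. Neighborhood Functions with the Fewest L-locals

This section proves matching bounds, first for problems without hard constraints and then for problems with them. Theorem 1 constructs a neighborhood function for MAX CSP($\Gamma$). It either solves the instance or searches two faces of logarithmic dimension, chosen from the instance.

**THEOREM 1.** *Let $\Gamma$ have degrees $k\ge2$ and $e$. Then MAX CSP($\Gamma$) has a polynomially computable neighborhood function $\eta$ with*
$$\Lambda_\eta(n)\le\beta(k,e)+\delta_k(\lceil\log_2n\rceil)\qquad(n\ge2).$$

*Proof.* Let $m=\lceil\log_2n\rceil$, $\delta=\delta_k(m)$ and $\beta=\beta(k,e)$. Expand the objective function $f$ as a polynomial, and compute a greedy 2-packing with union $U$.

Suppose that the packing is not full. Then $|U|<2m$, and every assignment to $U$ leaves an affine function of the other variables. Enumerating these assignments gives a global optimum $x^*$ in polynomial time. Define $\eta(x)=\{x^*\}$. There are no L-locals.

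Suppose now that the packing is full. Let $T$ consist of $U$ and the variables of one monomial of largest degree. Define
$$\eta(x)=F_T(x)\cup F_T(-x),\qquad \mu(x)=\max_{y\in\eta(x)}f(y).$$
The neighborhood has $O(n^2)$ points. The function $\mu$ is constant on each face $F_T(x)$, and $\mu(-x)=\mu(x)$. The set of local optima is $Z=\{x:f(x)=\mu(x)\}$. Proposition 4(a) gives $\Pr[Z]\le1-2^{2-k}+\delta$. This proves the theorem unless $k$ is odd and $e\le k-3$.

In the remaining case, $\beta=1-2^{1-k}-2^{-1-e}$. Let $S$ be the pair in (1), and let $g=\partial_Sf$. Let $f_0(x)=(f(x)+f(-x))/2$ be the even part of $f$. Since $|S|=2$, the even part of $g$ is $\partial_Sf_0$.

*Case 1: $\partial_Sf_0$ is not the zero polynomial.* Its degree is at most $e-2$, so it is nonzero with probability at least $2^{2-e}$. At each such point, $g(x)\ne0$ or $g(-x)\ne0$. Hence, $\Pr[g\ne0]\ge2^{1-e}\ge1-\beta$, and (1) gives $\Pr[Z]\le\beta+\delta$.

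*Case 2: $\partial_Sf_0$ is the zero polynomial.* Then $g$ is odd, so $g(x)=0$ if and only if $g(-x)=0$. Applying (1) to $x$ and to $-x$ gives
$$\Pr[x\in Z\text{ or }-x\in Z]\le\Pr[g=0]+2\delta\le1-2^{2-k}+2\delta.\tag{2}$$
If both $x$ and $-x$ lie in $Z$, then $f_0(x)=\mu(x)$. On each face $F_T(x)$, the function $f_0-\mu$ has degree at most $e$, and it is not identically zero. Indeed, if it were, then $f(y)+f(-y)=2\mu(x)$ for all $y$ in the face. Both terms are at most $\mu(x)$, so $f$ would be constant on the face. This contradicts Proposition 1 and the choice of $T$. Applying Proposition 1 to $f_0-\mu$ on each face now gives
$$\Pr[x\in Z\text{ and }-x\in Z]\le1-2^{-e}.\tag{3}$$
The left sides of (2) and (3) sum to $2\Pr[Z]$. Hence, $\Pr[Z]\le\beta+\delta$. □

Theorem 2 shows that the constant in Theorem 1 is the best possible for every $\Gamma$, unless NP = RP.

**THEOREM 2.** *Assume that NP ≠ RP, and let $\Gamma$ have degrees $k\ge2$ and $e$. For every polynomially computable neighborhood function $\eta$ for MAX CSP($\Gamma$) and every constant $c$, the inequality $\Lambda_\eta(n)>\beta(k,e)-n^{-c}$ holds for infinitely many $n$. Hence, the L-local density is $\beta(k,e)$.*

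*Proof.* There is nothing to prove for $k=2$, so let $k\ge3$. The reduction is from the NP-complete problem of deciding whether a graph with $M$ edges has a cut with at least $K$ edges, where $1\le K\le M$ (Garey and Johnson, 1979). Introduce a variable $y_u$ for each vertex, and define
$$Q(y)=\sum_{\text{edges }uw}(1-y_uy_w)-2K+1 .$$
This is an even polynomial of degree two. It takes only odd integer values, and $|Q|<2M$. It takes a positive value if and only if the required cut exists.

Add variables $x_0,\dots,x_{k-2}$, and let $D_j=\prod_{i=1}^j(1+x_0x_i)/2$, with $D_0=1$. Thus, $D_j$ is the indicator of $x_0=\dots=x_j$, and it equals 1 with probability $2^{-j}$. It is an even function of $j+1$ variables, so its degree is at most $j$ when $j$ is even. Similarly, $x_0D_j$ is odd, and its degree is at most $j$ when $j$ is odd. Define
$$f=\begin{cases}D_{k-2}\,Q&\text{if $k$ is even,}\\[2pt] Q\prod_{i=1}^{k-2}(1+x_i)/2&\text{if $k$ is odd and }e=k-1,\\[2pt] x_0D_{k-2}\,Q+M(x_0-1)D_e&\text{if $k$ is odd and }e\le k-3.\end{cases}$$
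In the first case, $f$ is even and has degree at most $k$. In the second case, $f$ has degree at most $k$, and all such polynomials are allowed. In the third case, the even part of $f$ is $-MD_e$, of degree at most $e$, and the odd part has degree at most $k$. Proposition 5 therefore applies in each case.

In the first two cases, $f=0$ on a fraction $1-2^{2-k}$ of the assignments, and $f=Q$ elsewhere.

In the third case, first let $x_0=1$. Then $f=D_{k-2}Q$, which vanishes with conditional probability $1-2^{2-k}$. Now let $x_0=-1$, so that $f=-D_{k-2}Q-2MD_e$. Since $D_{k-2}\le D_e$, this is zero when $D_e=0$ and negative when $D_e=1$. It vanishes with conditional probability $1-2^{-e}$. The average of the two probabilities is $\beta(k,e)$.

In every case, $\Pr[f=0]=\beta(k,e)$, and $f$ takes a positive value if and only if $Q$ does. Proposition 6 and Theorem 1 complete the proof. □

For example, ternary parity and ternary majority both have $k=3$ and $e=0$, which gives density $1/4$. Parity of five literals gives $7/16$.

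**COROLLARY 1.** *If NP ≠ RP, then $\lambda(\mathrm{MCW}k\mathrm S)=1-2^{2-k}$ for every $k\ge2$, and $\lambda(\mathrm{MCWS})=1$. In particular, $\lambda(\mathrm{MCW3S})=1/2$.*

*Proof.* A clause of length $k$ has $e\ge k-1$. The upper bound is Theorem 1. The lower bound follows from the proof of Theorem 2 and the last part of Proposition 5. MCWS contains MCW$k$S for every $k$. □

The same arguments locate an exact boundary between easy and hard instances, with no use of randomization.

**COROLLARY 2.** *Fix $k\ge3$ and $\varepsilon>0$. MCW$k$S is solvable in polynomial time on instances in which a fraction greater than $1-2^{2-k}+\varepsilon$ of the assignments have the same value. It is NP-hard on instances in which a fraction $1-2^{2-k}$ have the same value.*

*Proof.* Fix $m$ with $\delta_k(m)\le\varepsilon$. By Proposition 4(a) with constant $\mu$, an instance of the first kind has no 2-packing of $m$ sets. It is therefore solved as in the proof of Theorem 1. The instances in the proof of Theorem 2 are of the second kind. □

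Theorem 3 measures what is lost when the neighborhood cannot depend on the instance. The optimal constant becomes $1-2^{1-k}$, which is $3/4$ for MCW3S and $1/2$ for MCW2S. No complexity assumption is needed.

**THEOREM 3.** *Consider MCW$k$S with $2\le k\le n$.*

*(a) A data-independent neighborhood function whose neighborhoods have at most $b$ points has at least $(1-2^{1-k})2^n-2^{k-1}b$ L-locals on some instance.*

*(b) The neighborhood function that flips at most $m$ variables has at most $(1-2^{1-k}+\delta_k(m))2^n$ L-locals on every instance.*

*Proof.* For (a), consider the $2^{n-k+1}$ points $z$ with $z_1=\dots=z_{k-1}=1$. There are at most $2^nb$ pairs $(x,z)$ with $z\in\eta(x)$. Hence, one such $z$ is a neighbor of at most $2^{k-1}b$ points. Apply Proposition 5 to
$$f(x)=\Big(1-\sum_{i=k}^n(1-z_ix_i)\Big)\prod_{i=1}^{k-1}\frac{1+x_i}2 .$$
This polynomial has degree at most $k$. It is positive only at $z$, and it vanishes at $(1-2^{1-k})2^n$ points. Each of these points is an L-local unless $z$ is one of its neighbors.

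For (b), if the objective function depends on fewer than $m$ variables, then every neighborhood contains a global optimum. Otherwise, it has a 1-packing of $m$ sets, with union $T$. A local optimum $x$ maximizes the objective function on $F_T(x)$. Apply Proposition 4(a), with $\mu(x)$ equal to this maximum. □

Theorem 4 adds hard clauses. It shows that hard and soft clauses together can force more L-locals than either kind does alone. For instance, Partial $(2,3)$-SAT has density $1/2$ if NP ≠ RP, while MCW2S and MWB3S both have density 0.

**THEOREM 4.** *Fix $k\ge1$ and $h\ge0$ with $\max\{k,h\}\ge2$, and let*
$$t=\begin{cases}k-2&\text{if }h\le k,\\ k-1&\text{if }h\in\{k+1,k+2\},\\ k&\text{if }h\ge k+3.\end{cases}$$
*Partial $(k,h)$-SAT has a polynomially computable neighborhood function with $\Lambda_\eta(n)\le1-2^{-t}+o(1)$. If NP ≠ RP, then its L-local density is $1-2^{-t}$.*

*Proof.* Let $f$ be the objective function and $H$ the set of hard clauses. If $f$ is constant, then there are no L-locals. Otherwise, let $m=\lceil\log_2n\rceil$. Compute greedy 1- and 2-packings of $f$, and greedy 2- and 3-packings of $H$. Let $T$ contain all of their variables, together with those of a monomial of $f$ of largest degree. Then $|T|\le8m+k$.

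Let $\eta(x)$ consist of the feasible points of $F_T(x)$. The local optima are feasible, and those in a common face have the same value. By Proposition 1, their density is at most $1-2^{-k}$. Proposition 4 gives better bounds in three cases.

1. If the 2-packing of $f$ is full, then the density is at most $1-2^{-(k-2)}+o(1)$.
2. If the 3-packing of $H$ is full, then the density is at most $1-2^{-\min\{k,\,h-3\}}+o(1)$.
3. If the 1-packing of $f$ and the 2-packing of $H$ are both full, then the density is at most $1-2^{-\min\{k-1,\,h-2\}}+o(1)$.

Each of $k-2$, $\min\{k,h-3\}$ and $\min\{k-1,h-2\}$ is at most $t$.

Suppose that none of the three cases occurs. Every assignment to $T$ then leaves an affine objective function and hard clauses of length at most two. Moreover, either the objective function is left constant, or the clauses have length at most one. The remaining problem is an instance of 2-SAT in the first situation, and the maximization of an affine function over a face in the second. A global optimum can therefore be found in polynomial time and added to every neighborhood. This proves the upper bound.

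For the lower bound, the case $h\le k$ follows from Corollary 1, using no hard clauses. Let $P_j=\prod_{i=1}^j(1+x_i)/2$.

Suppose that $h\in\{k+1,k+2\}$. Given a graph and an integer $K$, introduce a variable $y_u$ for each vertex. For each edge $uw$, impose the hard clause $\bar x_1\vee\dots\vee\bar x_{k-1}\vee\bar y_u\vee\bar y_w$. Use Proposition 5 to represent
$$f=P_{k-1}\Big(\sum_u(1+y_u)-2K+1\Big).$$
All assignments with $P_{k-1}=0$ are feasible and have $f=0$. A feasible assignment with $f>0$ exists if and only if the graph has an independent set of size $K$.

Suppose that $h\ge k+3$. Given a 3-CNF formula on variables $y$, impose $\bar x_1\vee\dots\vee\bar x_k\vee C$ for each of its clauses $C$, and let $f=P_k$. All assignments with $P_k=0$ are feasible and have $f=0$. A feasible assignment with $f>0$ exists if and only if the formula is satisfiable.

In both cases, Proposition 6 applies with $\beta=1-2^{-t}$. □

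**COROLLARY 3.** *If NP ≠ RP, then $\lambda(\mathrm{MWBS})=\lambda(\mathrm{ZOIP})=1/2$, even for 4-CNF formulas and for inequalities with at most four nonzero coefficients.*

*Proof.* If all weights are zero, then there are no L-locals. Otherwise, two assignments that differ only in a fixed variable of nonzero weight cannot both be local optima under single flips. This leaves at most $2^{n-1}$ L-locals. For the lower bound, use the last construction in Theorem 4 with $k=1$. Its objective function is the truth value of $x_1$, and its clauses have length four. Each clause can be written as a linear inequality. □

Theorem 5 determines how quickly the density for MWB3S can tend to zero, assuming the randomized ETH. It uses the following result of Paturi et al. (1999). Call a variable *critical* for a satisfying assignment if flipping it falsifies the formula. A 3-CNF formula on $n$ variables has at most $2^{n-j/3}$ satisfying assignments with at least $j$ critical variables.

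**THEOREM 5.** *For every constant $c>0$, MWB3S has a polynomially computable neighborhood function with at most $2^n/n^c$ L-locals. Under the randomized ETH, no single polynomially computable neighborhood function satisfies this bound for every $c$ and all sufficiently large $n$.*

*Proof.* Let $m=\lceil12(c\log_2n+1)\rceil$, so that $2\cdot2^{-m/12}\le n^{-c}$.

Suppose that at least $m$ variables have nonzero weight, and use single flips. Fix $m$ of these variables. In a local optimum, each of them either has the value favored by its weight or is critical. By Hoeffding's inequality, the probability that fewer than $m/4$ of them have the unfavored value is at most $\exp(-m/8)$. The density of local optima is therefore at most $\exp(-m/8)+2^{-m/12}\le n^{-c}$.

Suppose next that the greedy 3-packing of the formula is full. It gives $m$ clauses on disjoint variables, so the density of feasible assignments is at most $(7/8)^m\le n^{-c}$.

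If neither case occurs, then enumerate the assignments to the fewer than $4m$ variables that have nonzero weight or lie in the packing. Each assignment fixes the objective value and leaves an instance of 2-SAT. A global optimum is found in polynomial time and is made a neighbor of every solution.

For the second assertion, take a 3-CNF formula with three literals in each clause, and let $\nu$ be its number of variables plus clauses. Replace each clause $C=(\ell_1\vee\ell_2\vee\ell_3)$ by $(\bar z\vee\ell_1\vee u_C)$ and $(\bar u_C\vee\ell_2\vee\ell_3)$, where $z$ and the $u_C$ are new variables. Give $z$ weight one and all other variables weight zero. The optimum is one if and only if the original formula is satisfiable.

Given $c$, add unconstrained variables of weight zero until there are $n=\max\{\nu+1,\lceil2^{(\nu+2)/c}\rceil\}$ variables. The assignments in which $z$ and all $u_C$ are false are feasible and have value zero. Their density is at least $2^{-\nu-1}\ge2n^{-c}$. If the formula is satisfiable and $\Lambda_\eta(n)\le n^{-c}$, then $\eta$ improves at least half of them. Sampling them decides satisfiability with bounded error in time $2^{O(\nu/c)}\nu^{O(1)}$, where the implied constants in the exponents depend only on $\eta$. If this is possible for every $c$, then the randomized ETH fails. □

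The last result returns to neighborhood transformations. Since MWB3S is NPO-complete, MCW3S neighborhood transforms to it. Corollary 4 limits how economical such a transformation can be.

**COROLLARY 4.** *Unless NP = RP, no neighborhood transformation from MCW3S to MWB3S maps all instances with $n$ variables to instances with $n+O(\log n)$ variables.*

*Proof.* A neighborhood transformation pulls back a polynomially computable neighborhood function without increasing the number of L-locals on corresponding instances (Armstrong and Jacobson, 2006, Section 3). Suppose that at most $n+a\log_2n$ variables are used for large $n$. Theorem 5 with $c=a+1$ then gives MCW3S a neighborhood function with $O(2^n/n)$ L-locals. This contradicts Corollary 1. □

## 5. Conclusion and Future Directions

This paper determined how few L-locals a polynomially computable neighborhood function can have for the weighted satisfiability problems known to be complete under neighborhood transformations. The following results were established.

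1. If NP ≠ RP, then weighted MAX $k$-SAT has L-local density $1-2^{2-k}$ for each $k\ge2$. More generally, MAX CSP($\Gamma$) with negated and repeated literals has density $\beta(k,e)$ when its degree $k$ is at least two.
2. If NP ≠ RP, then the complete problems MWB3S, MCW3S, MWBS, ZOIP and MCWS have densities $0$, $1/2$, $1/2$, $1/2$ and $1$, respectively.
3. For data-independent neighborhood functions of polynomial size, the optimal constant for weighted MAX $k$-SAT is $1-2^{1-k}$, unconditionally.
4. For MWB3S, every inverse polynomial fraction of L-locals is attainable, and no smaller order is attainable under the randomized ETH.

Several questions remain open. The error term in Theorem 1 is an inverse power of $\log n$, and it is not known whether it can be made polynomially small. The first case is whether weighted MAX 2-SAT has a polynomially computable neighborhood function with at most $2^n/n^c$ L-locals for each $c$. It would also be useful to find the density for constraint families in which negation is not allowed, since Proposition 5 then fails. Finally, Proposition 6 samples a plateau at random, and it is not known whether the exact constants already follow from P ≠ NP.
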